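\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Achievable transition kernels for stochastic lattice dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat posed the problem of choosing a conservative noise on a harmonic lattice so that the kinetic limit has a prescribed transition kernel. They reached a special family of kernels in dimension one. We consider all finite-range Brownian noises generated by linear vector fields on the momenta that conserve momentum and energy. For the scalar chain we determine exactly which kernels are achievable: besides positivity, there are finitely many conditions read off from a Newton polygon. For exchanges between two components, every trigonometric polynomial that is even in each wave number and comparable to $|k|^2|k'|^2$ is achievable in dimension two, and this fails in dimension three and higher. Finally, let the range tend to infinity, however slowly, and assume that the initial energy does not concentrate at $k=0$. Then, in every dimension, every bounded continuous nonnegative symmetric kernel that is even in each wave number is reached exactly, also when it depends on time and position.
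\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Energy transport in the Fermi--Pasta--Ulam chain is still largely beyond rigorous analysis. A tractable substitute keeps the harmonic Hamiltonian
\[
H(\beta,\alpha)=\frac12\sum_n|\alpha_n|^2+\frac12\sum_{n,n'}\sigma_{n-n'}\,\beta_n\cdot\beta_{n'}
\]
of the displacements $\beta_n$ and momenta $\alpha_n$. The anharmonicity is modelled by a noise of strength $\eps$ that acts on the momenta and conserves momentum and energy. For a noise involving three consecutive particles, Basile, Olla and Spohn \cite{BOS} proved that on the space-time scale $\eps^{-1}$ the Wigner distribution converges to the solution of
\begin{equation}\label{intro}
\partial_tW+\frac1{2\pi}\nabla\omega(k)\cdot\nabla_xW=\int\K(k,k')\big(W(x,k',t)-W(x,k,t)\big)\,dk'.
\end{equation}
Here $\omega$ is the dispersion relation, and the transition kernel $\K$ is a multiple of
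\begin{equation}\label{K0}
\K_0(k,k')=\sin^2(\pi k)\sin^2(\pi k')\big(1-\cos(2\pi k)\cos(2\pi k')\big).
\end{equation}
Longer time scales, thermostats and long-range exchanges are studied in \cite{KS}, \cite{KO} and \cite{ALMR}. In these works the noise is given.

Hannani, Phung, Tran and Tr\'elat \cite{HPTT} turned this into a control problem: given a target, find a noise for which $\K$ is close to it. They derived the kinetic limit for particular vector fields of range $N$ \cite[Theorems 4, 6, 7]{HPTT}. In dimension one they obtained a family of achievable kernels with $N-\lfloor N/2\rfloor$ parameters \cite[Proposition 8]{HPTT}. Their results do not decide whether a general target can be reached or approximated, and they left the description of achievable kernels in higher dimension open. We know of no later work on this problem.

In this paper the control is any finite family of linear conservative vector fields of finite range. Theorem \ref{kinetic} gives the kinetic limit for all such controls. We then prove three controllability results.
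\begin{itemize}
\item Theorem \ref{oneD} is a necessary and sufficient condition for a kernel to be achievable on the scalar chain. Positivity and the obvious symmetries are not enough. For instance, $\K_0(k,k')\big(1+\theta\cos2\pi k+\theta\cos2\pi k'\big)$ is not achievable at any finite range if $\theta\ne0$.
\item Theorem \ref{dual} treats exchanges between two components, the dual indices case of \cite{HPTT}. The targets are trigonometric polynomials, even in each variable and comparable to $|k|^2|k'|^2$. All of them are achievable in dimension $d\le2$. For $d\ge3$ there is an obstruction at the origin, and a target is achievable when it avoids that obstruction strictly.
\item Theorem \ref{all} removes all obstructions by letting the range tend to infinity arbitrarily slowly. If the initial energy does not concentrate at $k=0$, then every bounded continuous $\K(t,x,k,k')\ge0$ that is symmetric in $k,k'$ and even in each of them is reached exactly, in every dimension.
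\end{itemize}
We do not bound the range needed in Theorems \ref{oneD} and \ref{dual}. For $d\ge2$ we do not classify all kernels of finite range.

The proof of the kinetic limit follows the strategy of \cite{BOS}, in operator form and with the Husimi smoothing of \cite{LP}. The main work is in Theorem \ref{oneD}. We reduce it to a weighted sum of squares problem on a square, solve that problem in rational functions, and remove the denominators. The rational solution comes from the Br\"ocker--Prestel principle \cite{Br,Pr}, which Jacobi and Prestel \cite{JP} applied to strictly positive polynomials. To remove the denominators we use the descent of Cassels \cite{Ca} and Marshall's strip theorem \cite{Ma}. We also combine the \L ojasiewicz inequality with polynomial approximation, as is done in \cite{SW}.

\section{The Setting}

\subsection{Preliminaries}
The particles sit on $\Z^d$, and $\alpha_n,\beta_n\in\R^m$. The paper \cite{HPTT} has $m=d$. We write $|k|$ for the distance from $k\in\T^d=\R^d/\Z^d$ to $0$, and $E_{ab}$ for the matrix units. The Fourier transform is $\hat f(k)=\sum_ne^{-2\pi ik\cdot n}f_n$.

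The coupling $\sigma$ is real, even and exponentially decaying, with $\hat\sigma>0$ on $\T^d_*:=\T^d\setminus\{0\}$. It is \emph{pinned} if also $\hat\sigma(0)>0$. We denote by $\omega$ both the function $\sqrt{\hat\sigma}$ and the corresponding Fourier multiplier. The wave function is
\[
\phi=\tfrac1{\sqrt2}(\omega\beta+i\alpha)\in\ell^2(\Z^d;\C^m).
\]

For a matrix-valued function $S(x,k)$ let $\tilde S(x,n)=\int e^{2\pi ik\cdot n}S(x,k)\,dk$. Let $\Op(S)$ be the operator with entries
\[
\Op(S)_{n,n'}=\tilde S\big(\eps(n+n')/2,\;n-n'\big).
\]
If $S$ does not depend on $x$, this is the Fourier multiplier by $S$. The Wigner distribution is defined by
\[
\langle S,W^\eps(t)\rangle=\eps^d\,\E\big\langle\phi(t/\eps),\Op(S)\phi(t/\eps)\big\rangle_{\ell^2},
\]
with a scalar product that is antilinear in its first argument. This agrees with \cite{BOS,HPTT} up to a constant factor and conjugation of $S$. For a matrix-valued measure we put $\langle S,\mu\rangle=\int\tr(S\,d\mu)$.

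The initial state is independent of the noise. We use the following assumptions on it.
\begin{enumerate}[label=($\mu$\arabic*)]
\item\label{m1} $\sup_\eps\eps^d\,\E\|\phi(0)\|^2<\infty$.
\item\label{m2} $\langle S,W^\eps(0)\rangle\to\langle S,\mu_0\rangle$ for all Schwartz functions $S$, where $\mu_0$ is a measure.
\item\label{m3} $\lim_{R\to0}\limsup_{\eps\to0}\eps^d\int_{|k|<R}\E|\hat\phi(k,0)|^2\,dk=0$.
\end{enumerate}

\subsection{Control setting}
Fix a macroscopic time $T>0$.

\begin{definition}
A control of range $N$ is a finite family $\A=(A^1,\dots,A^J)$. Each member is a matrix $A=(A_{l,l'})_{l,l'\in\Z^d}$ with real $m\times m$ blocks, such that
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $A_{l,l'}=0$ unless $|l|_\infty,|l'|_\infty\le N$;
\item\label{A2} $A_{l',l}=-A_{l,l'}^\top$;
\item\label{A3} $\sum_lA_{l,l'}=0$ for every $l'$.
\end{enumerate}
In a modulated control, the entries may be bounded continuous functions of $(t,x)\in[0,T]\times\R^d$ that are Lipschitz in $x$, uniformly in $t$.
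\end{definition}

Let $A^j_n$ be the translate of $A^j$ by $n$, that is, $(A^j_n)_{l,l'}=A^j_{l-n,l'-n}$. For a modulated control it is evaluated at $(\eps t,\eps n)$. With independent Wiener processes $Y^j_n$, the controlled system is
\begin{equation}\label{system}
\begin{split}
d\beta&=\alpha\,dt,\\
d\alpha&=-\sigma\star\beta\,dt+\eps\sum_{j,n}(A^j_n)^2\alpha\,dt+\sqrt{2\eps}\sum_{j,n}A^j_n\alpha\,dY^j_n.
\end{split}
\end{equation}

The \emph{symbol} of a member is $\hat A(k,k')=\sum_{l,l'}A_{l,l'}e^{-2\pi i(k\cdot l-k'\cdot l')}$. Symbols are exactly the matrix trigonometric polynomials satisfying
\begin{equation}\label{sym}
\hat A(-k,-k')=\overline{\hat A(k,k')},\qquad \hat A(k',k)^*=-\hat A(k,k'),\qquad\hat A(0,k')=0 .
\end{equation}

\begin{definition}
Put $S^\sharp(x,k)=S(x,-k)^\top$ and
\[
\mathcal GS(x,k)=\sum_j\int\hat A^j(k,k')S(x,k')\hat A^j(k,k')^*\,dk',\qquad\Gamma=\mathcal GI .
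\]
The collision operator is
\begin{equation}\label{col}
O_{col}S=\tfrac12\big(\mathcal GS+(\mathcal GS)^\sharp-\Gamma S-S\Gamma\big).
\end{equation}
For a modulated control the symbols are evaluated at $(t,x)$.
\end{definition}

Following \cite{HPTT}, we say that a member has \emph{simple index} if its blocks are diagonal. It has \emph{dual indices} $(a,b)$, $a\ne b$, if its blocks lie in the span of $E_{ab}$ and $E_{ba}$. If every member is of one of these types, then $O_{col}$ maps diagonal $S$ to diagonal matrices, and
\begin{equation}\label{diag}
[O_{col}S]_{aa}(x,k)=\sum_b\int\K^{a,b}(k,k')\big(S_{bb}(x,k')-S_{aa}(x,k)\big)\,dk',
\end{equation}
with the \emph{transition kernels}
\begin{equation}\label{ker}
\K^{a,b}(k,k')=\frac12\sum_j\Big(\big|[\hat A^j(k,k')]_{ab}\big|^2+\big|[\hat A^j(k,-k')]_{ab}\big|^2\Big).
\end{equation}
By \eqref{sym},
\begin{equation}\label{nec}
\K^{a,b}\ge0,\qquad\K^{a,b}(k,k')=\K^{a,b}(\pm k,\pm k')=\K^{b,a}(k',k),
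\end{equation}
for all choices of the signs. For $m=1$ there is a single kernel $\K$, the one in \eqref{intro}. A kernel is called \emph{achievable} if it is given by \eqref{ker} for an unmodulated control of some finite range.

\section{Main Results}

\subsection{The kinetic limit}
Consider weakly-* continuous families $\mu(t)$ of matrix-valued measures on $\R^d\times\T^d_*$ that are bounded in total variation. Such a family solves the Boltzmann equation if
\begin{equation}\label{boltz}
\langle S,\mu(t)\rangle=\langle S,\mu_0\rangle+\int_0^t\Big\langle\frac1{2\pi}\nabla\omega\cdot\nabla_xS+O_{col}S,\ \mu(s)\Big\rangle ds
\end{equation}
for all $S\in C_c^\infty(\R^d\times\T^d_*)$ and $t\in[0,T]$.

\begin{theorem}\label{kinetic}
Let $\A$ be a control, possibly modulated, and assume \ref{m1}--\ref{m3}. Then \eqref{boltz} has a unique solution $\mu$, and $\langle S,W^\eps(t)\rangle\to\langle S,\mu(t)\rangle$ uniformly on $[0,T]$ for every Schwartz function $S$. In the pinned case the same holds without \ref{m3}, with $\T^d$ in place of $\T^d_*$.
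\end{theorem}

\subsection{The 1-dimensional control results}
Let $d=m=1$. A \emph{polynomial target} is a real trigonometric polynomial $\K(k,k')$ that is symmetric, is even in each variable, and vanishes at $k=0$. Every achievable kernel is a polynomial target. Put
\[
p=\cos\pi(k+k'),\qquad q=\cos\pi(k-k'),\qquad\xi=1-p^2,\qquad\eta=1-q^2 .
\]
The sum of $\cos2\pi k$ and $\cos2\pi k'$ is $2pq$, and their product is $p^2+q^2-1$. Hence a polynomial target can be written uniquely as
\begin{equation}\label{Kv}
\K(k,k')=\sin^2(\pi k)\sin^2(\pi k')\,v(p,q),
\end{equation}
where $v\in\R[p,q]$ and $v(p,q)=v(q,p)=v(-p,-q)$. Choose any integer $n$ with $2n\ge\deg_pv$, and define the polynomial
\begin{equation}\label{V}
V(X_1,X_2)=(1+X_1)^{2n}(1+X_2)^{2n}\,v\Big(\frac{1-X_1}{1+X_1},\frac{1-X_2}{1+X_2}\Big).
\end{equation}

The Newton polygon of $V$ is the convex hull of its exponents. For a primitive vector $w\in\Z^2$, give $X_1^{i_1}X_2^{i_2}$ the weight $w_1i_1+w_2i_2$. Let $o(w)$ be the least weight occurring in $V$, and let $V_w$ be the sum of the terms of that weight. We call $w$ an \emph{edge normal} if $V_w$ has at least two terms. There are finitely many edge normals.

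\begin{theorem}\label{oneD}
Let $d=m=1$, and let $\K\neq0$ be a polynomial target. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\K$ is achievable.
\item $v=\xi s_1+\eta s_2+\xi\eta s_3$, where $s_1,s_2,s_3$ are sums of squares in $\R[p,q]$.
\item $\K\ge0$, no vertex of the Newton polygon of $V$ lies in $(2\Z)^2$, and
\begin{equation}\label{N}
X_1^{w_2}X_2^{w_1}\,V_w(X_1,X_2)\ge0\quad\text{on }(\R\setminus\{0\})^2
\end{equation}
for every edge normal $w$ such that $o(w)$ is even.
\end{enumerate}
\end{theorem}

If $v$ vanishes simply along the sides of the square $[-1,1]^2$ at its corners, the Newton polygon conditions involve only the diagonal of $\K$.

\begin{corollary}\label{cor}
Let $\K\ge0$ be a polynomial target. If $\K$ is achievable, then
\[
\K(k,k)=\sin^4(\pi k)\sin^2(2\pi k)\,\varrho(\cos2\pi k)
\]
for a polynomial $\varrho$ that is nonnegative on the whole real line. Conversely, if this holds and $\varrho(\pm1)\ne0$, then $\K$ is achievable.
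\end{corollary}

\subsection{The multi-dimensional control results}
By \eqref{ker}, members with dual indices $(a,b)$ contribute only to $\K^{a,b}$ and $\K^{b,a}$. So different pairs of components can be controlled independently.

\begin{theorem}\label{dual}
Let $m\ge2$ and $a\ne b$. Let $\K$ be a real trigonometric polynomial on $\T^d\times\T^d$, even in $k$ and in $k'$, such that
\begin{equation}\label{nondeg}
c|k|^2|k'|^2\le\K(k,k')\le C|k|^2|k'|^2
\end{equation}
for some $c,C>0$. Let $Q(k,k')$ be its Taylor polynomial of degree four at the origin, which is a biquadratic form. Consider achieving $\K$ as the kernel $\K^{a,b}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Q-\delta|k|^2|k'|^2$ is a sum of squares of real bilinear forms for some $\delta>0$, then $\K$ is achievable. If $\K$ is achievable, then $Q$ is such a sum of squares.
\item If $d\le2$, then $\K$ is achievable.
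\item For every $d\ge3$, some $\K$ satisfying these hypotheses is not achievable.
\end{enumerate}
\end{theorem}

In particular, $\big(\sum_r\sin^2\pi k_r\big)\big(\sum_r\sin^2\pi k'_r\big)\,u(k,k')$ is achievable as $\K^{a,b}$ in every dimension, for each strictly positive trigonometric polynomial $u$ that is even in $k$ and in $k'$.

The conditions \eqref{nec} are inherited by limits of achievable kernels. The last theorem shows that, for bounded continuous targets, they suffice once the range may grow.

\begin{theorem}\label{all}
Let $d,m\ge1$. Let $\K^{a,b}(t,x,k,k')$, $1\le a,b\le m$, be bounded continuous functions on $[0,T]\times\R^d\times\T^d\times\T^d$ satisfying \eqref{nec}. Let $N(\eps)\to\infty$ as $\eps\to0$. There are modulated controls $\A^\eps$, of range at most $N(\eps)$ and with $m(m+1)/2$ members, with the following property.

For all initial states satisfying \ref{m1}--\ref{m3}, $W^\eps$ converges as in Theorem \ref{kinetic} to the unique solution of an equation \eqref{boltz}. Its collision operator acts on diagonal test functions by \eqref{diag}, with the prescribed kernels. For $m=1$ the limit equation is thus \eqref{intro} with the kernel $\K(t,x,k,k')$.
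\end{theorem}

The target need not vanish at $k=0$, although the noise of each $\A^\eps$ conserves momentum exactly.

\section{Conservation of momentum and energy - Generating operator}

The generator of \eqref{system} is $O^H+\eps\sum_{j,n}(\lambda^j_n)^2$, where $O^H$ is the Hamiltonian vector field and
\[
\lambda^j_n=\sum_{l,l'}\big(A^j_{l,l'}\alpha_{n+l'}\big)\cdot\nabla_{\alpha_{n+l}} .
\]
Such a field annihilates the kinetic energy if and only if \ref{A2} holds. It annihilates the total momentum if and only if \ref{A3} holds. Our controls therefore contain every linear conservative field of finite range. For example, the one-dimensional field of \cite{HPTT} has the entries $A_{-l,0}=A_{0,l}=-A_{-l,l}=M_N(l)$ for $1\le|l|\le N$.

Put
\[
\Phi=\begin{pmatrix}\phi\\ \bar\phi\end{pmatrix},\quad
\Omega=\begin{pmatrix}\omega&0\\0&-\omega\end{pmatrix},\quad
\Pi=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad B^j_n=A^j_n\otimes\Pi .
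\]
Since $i\alpha/\sqrt2=(\phi-\bar\phi)/2$ and $\Pi^2=\Pi$, the system \eqref{system} reads
\[
d\Phi=-i\Omega\Phi\,dt+\eps\sum_{j,n}(B^j_n)^2\Phi\,dt+\sqrt{2\eps}\sum_{j,n}B^j_n\Phi\,dY^j_n .
\]
The drift is a bounded operator, and $\sum_{j,n}\|B^j_nf\|^2\le C\|f\|^2$ because the range is finite. So this linear equation has a unique solution in $\ell^2$. The $B^j_n$ are skew-adjoint, and It\^o's formula shows that $\|\Phi\|$ is constant. For a bounded operator $\mathcal Q$ it also gives
\begin{equation}\label{ito}
\frac d{dt}\E\langle\Phi,\mathcal Q\Phi\rangle=\E\big\langle\Phi,(i[\Omega,\mathcal Q]+\eps\mathcal D\mathcal Q)\Phi\big\rangle,\qquad
\mathcal D\mathcal Q=\sum_{j,n}\big[B^j_n,[B^j_n,\mathcal Q]\big].
\end{equation}

\section{Computation of the kernel}

\subsection{The general case}
For $2m\times2m$ test functions $\bS$, define $\mathbf W^\eps$ as $W^\eps$, with $\Phi$ in place of $\phi$. We use the norm
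\[
\|\bS\|_1=\sum_h(1+|h|)\,\|\tilde\bS(\cdot,h)\|_{W^{1,\infty}(\R^d)} .
\]
We also use Schur's test: an operator whose entries are bounded by $c(n-n')$ has norm at most $\sum_hc(h)$.

Fix a real $g\in C_c^\infty(\R^d)$ with $\int g^2=1$, and let $g_\eps(y)=\eps^{-d/4}g(y/\sqrt\eps)$. Put
\[
\Phi_x(k)=\sum_ng_\eps(\eps n-x)\Phi_n(t/\eps)e^{-2\pi ik\cdot n},\qquad
\bH^\eps(t)=\eps^d\,\E[\Phi_x(k)\Phi_x(k)^*]\,dx\,dk .
\]
The Husimi measure $\bH^\eps(t)$ is positive semidefinite. Its trace has mass $2\eps^d\E\|\phi(0)\|^2$, which is bounded by \ref{m1}. Its diagonal blocks satisfy
\begin{equation}\label{blocks}
\langle S,\bH^\eps_{22}\rangle=\langle S^\sharp,\bH^\eps_{11}\rangle .
\end{equation}
Finally, with $\hat B^j=\hat A^j(k,k')\otimes\Pi$, let
\[
\mathcal L\bS(x,k)=\sum_j\int\Big(2\hat B^j\bS(x,k')\hat B^{j*}-\hat B^j\hat B^{j*}\bS(x,k)-\bS(x,k)\hat B^j\hat B^{j*}\Big)dk' .
\]

\begin{lemma}\label{calc}
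Assume \ref{m1}, and let $\eps\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\langle\bS,\mathbf W^\eps(t)-\bH^\eps(t)\rangle|\le C\sqrt\eps\,\|\bS\|_1$, with $C$ independent of the control.
\item For each modulated control there is a constant $C(\A)$ such that, at all times,
\[
\|\mathcal L\bS\|_1\le C(\A)\|\bS\|_1,\qquad\|\mathcal D\Op(\bS)-\Op(\mathcal L\bS)\|\le\eps\,C(\A)\|\bS\|_1 .
\]
\item If $S$ is smooth with compact support in $\{\omega>0\}$, then in operator norm
\begin{align*}
\tfrac i\eps[\omega,\Op(S)]&=\Op\big(\tfrac1{2\pi}\nabla\omega\cdot\nabla_xS\big)+O(\eps),\\
\omega\Op(S)+\Op(S)\omega&=\Op(2\omega S)+O(\eps).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Passing from $\mathbf W^\eps$ to $\bH^\eps$ replaces $\Op(\bS)_{n,n'}$ by
\[
\int g_\eps(\eps n-x)g_\eps(\eps n'-x)\,\tilde\bS(x,n-n')\,dx .
\]
On the support of the integrand, $|x-\eps(n+n')/2|\le C\sqrt\eps$. The integral of the product of the two windows is $1+O(\sqrt\eps\,|n-n'|)$. Apply Schur's test.

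(b) Suppose first that neither $\bS$ nor $\A$ depends on $x$. In Fourier variables, $B^j_y$ has the kernel $e^{-2\pi iy\cdot(k-k')}\hat B^j(k,k')$. Summing over $y\in\Z^d$ shows that $\sum_yB^j_y\Op(\bS)B^{j*}_y$ is the multiplier $\int\hat B^j\bS(k')\hat B^{j*}dk'$. Since
\[
[B,[B,\mathcal Q]]=2B\mathcal QB^*-BB^*\mathcal Q-\mathcal QBB^*
\]
for skew-adjoint $B$, we get $\mathcal D\Op(\bS)=\Op(\mathcal L\bS)$.

In general, the $(n,n')$ entry of $\mathcal D\Op(\bS)$ is a sum of boundedly many products. Each consists of two coefficients of the control, evaluated at a point $\eps y$, and one factor $\tilde\bS(x',h)$ with $|h-(n-n')|_\infty\le4N$. Both $\eps y$ and $x'$ lie within $C_N\eps(1+|h|)$ of $x=\eps(n+n')/2$. Replacing them by $x$ changes the product by at most $C(\A)\eps(1+|h|)\|\tilde\bS(\cdot,h)\|_{W^{1,\infty}}$. By the first case, the resulting sum is $\widetilde{\mathcal L\bS}(x,n-n')$. This expression gives the first bound, and Schur's test gives the second.

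(c) Write $S(x,k)=\int e^{2\pi i\zeta\cdot x}S_\zeta(k)\,d\zeta$, and let $M_\zeta$ be multiplication by $e^{\pi i\eps\zeta\cdot n}$. Then $\Op(S)=\int M_\zeta\Op(S_\zeta)M_\zeta\,d\zeta$, so
\[
\omega\Op(S)\pm\Op(S)\omega=\int M_\zeta\Op\Big(\big(\omega(k+\tfrac{\eps\zeta}2)\pm\omega(k-\tfrac{\eps\zeta}2)\big)S_\zeta\Big)M_\zeta\,d\zeta .
\]
For $k$ in a compact subset of $\{\omega>0\}$ and all $h\in\R^d$, we have $|\omega(k+h)-\omega(k)-h\cdot\nabla\omega(k)|\le C|h|^2$. Both claims follow, because $S_\zeta$ decays rapidly in $\zeta$.
\end{proof}

\subsection{The 1-dimensional case}
Let $\Sigma$ be the set of sums of squares in $\R[p,q]$, and put
\[
\M=\xi\Sigma+\eta\Sigma+\xi\eta\Sigma .
\]

\begin{lemma}\label{alg}
A polynomial target is achievable if and only if $v\in\M$.
\end{lemma}

\begin{proof}
Put $z=e^{-2\pi ik}$ and $z'=e^{-2\pi ik'}$. The functions $\hat A(k,-k')=\sum A_{l,l'}z^lz'^{\,l'}$ are exactly the real antisymmetric Laurent polynomials that vanish at $z=1$. Thus
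\begin{equation}\label{fact}
\hat A(k,-k')=(z-1)(z'-1)(z-z')\,h(z,z'),
\end{equation}
where $h$ is an arbitrary real symmetric Laurent polynomial. Such $h$ are the real linear combinations of the functions
\[
z^lz'^{\,l'}+z^{l'}z'^{\,l}=2\cos\big(\pi(l-l')(k-k')\big)\,e^{-\pi i(l+l')(k+k')} .
\]
Add and subtract the functions indexed by $(l,l')$ and $(-l,-l')$, and use Chebyshev polynomials. This shows that the possible $h$ are exactly
\[
h=h_+(p,q)+i\sin\big(\pi(k+k')\big)\,h_-(p,q),
\]
where $h_\pm\in\R[p,q]$ and $h_\pm(-p,-q)=\pm h_\pm(p,q)$. Consequently
\[
|\hat A(k,-k')|^2=64\sin^2(\pi k)\sin^2(\pi k')\big(\eta h_+^2+\xi\eta h_-^2\big).
\]
The change $k'\to-k'$ exchanges $p$ and $q$. By \eqref{ker}, the achievable $v$ are therefore the polynomials $u(p,q)+u(q,p)$, where $u$ is a sum of terms $\eta h_+^2$ and $\xi\eta h_-^2$. They lie in $\M$.

Conversely, let $v\in\M$. Since $v$ is symmetric, $v=u(p,q)+u(q,p)$ for some $u\in\eta\Sigma+\xi\eta\Sigma$. We may average $u$ with $u(-p,-q)$. This replaces each square by the sum of the squares of its even and odd parts. The terms of the wrong parity are converted by the identities
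\[
\eta h_-^2=\eta(ph_-)^2+\xi\eta h_-^2,\qquad\xi\eta h_+^2=\eta(\xi h_+)^2+\xi\eta(ph_+)^2 .\qedhere
\]
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{kinetic}}
We allow the control to depend on $\eps$, as Theorem \ref{all} requires.

\begin{proposition}\label{vary}
Let $\A^\eps$ be modulated controls with a fixed number of members, whose symbols $\hat A^{j,\eps}$ are uniformly bounded. Assume that $\sqrt\eps\,C(\A^\eps)\to0$. Assume also that $\hat A^{j,\eps}(t,x,k,\cdot)\to\hat A^j(t,x,k,\cdot)$ in $L^2(\T^d)$, locally uniformly on $[0,T]\times\R^d\times\T^d_*$. Then, under \ref{m1}--\ref{m3}, the conclusion of Theorem \ref{kinetic} holds with $O_{col}$ defined by \eqref{col} from the $\hat A^j$.
\end{proposition}

\begin{proof}
Let $\mathcal L^\eps$ be the operator $\mathcal L$ of $\A^\eps$. It is bounded in the supremum norm, uniformly in $\eps$. Fix $\bS$ with $\|\bS\|_1<\infty$. By \eqref{ito} and Lemma \ref{calc}(a),(b), uniformly in $t\le T$,
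\begin{multline}\label{master}
\langle\bS,\bH^\eps(t)-\bH^\eps(0)\rangle=\int_0^t\eps^{d-1}\,\E\big\langle\Phi(s/\eps),i[\Omega,\Op(\bS)]\Phi(s/\eps)\big\rangle\,ds\\
+\int_0^t\langle\mathcal L^\eps\bS,\bH^\eps(s)\rangle\,ds+o(1).
\end{multline}

\emph{Step 1: no energy reaches $k=0$.} Let $\chi_R(k)\in[0,1]$ be smooth and even, equal to $1$ for $|k|\le R/2$, and supported in $|k|<R$. For $\bS=\chi_RI$ the commutator vanishes, and $\mathcal L^\eps\bS\le CR^dI$ as Hermitian matrices. Since $\bH^\eps$ is positive, \eqref{master} and \ref{m3} give
\begin{equation}\label{nomass}
\lim_{R\to0}\limsup_{\eps\to0}\,\sup_{t\le T}\,\langle\chi_RI,\bH^\eps(t)\rangle=0 .
\end{equation}

\emph{Step 2: the off-diagonal blocks vanish.} Let $S\in C_c^\infty(\R^d\times\T^d_*)$. Take $\bS=\frac S{2\omega}\otimes E_{12}$ in \eqref{master} and multiply by $\eps$. By Lemma \ref{calc}(c), $[\Omega,\Op(\bS)]=\Op(S\otimes E_{12})+O(\eps)$. Hence
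\begin{equation}\label{off}
\int_0^t\langle S\otimes E_{12},\bH^\eps(s)\rangle\,ds\to0\qquad(t\le T).
\end{equation}
The same holds for $E_{21}$, by taking adjoints. Now use \eqref{nomass} and uniform approximation by step functions in time. Then \eqref{off} extends to bounded $S(s,x,k)$ that are continuous on $[0,T]\times\R^d\times\T^d_*$ and vanish for large $|x|$.

\emph{Step 3: the limit.} Take $\bS=S\otimes E_{11}$ with $S\in C_c^\infty(\R^d\times\T^d_*)$. By Lemma \ref{calc}(a),(c), the first integrand in \eqref{master} is $\langle\frac1{2\pi}\nabla\omega\cdot\nabla_xS,\bH^\eps_{11}(s)\rangle+o(1)$. So $\langle S,\bH^\eps_{11}(t)\rangle$ is uniformly Lipschitz in $t$, up to $o(1)$. By the Arzel\`a--Ascoli theorem and \eqref{nomass}, every sequence $\eps\to0$ has a subsequence along which $\bH^\eps_{11}(t)\to\mu(t)$ weakly-*, uniformly in $t$. The limit does not charge $\{k=0\}$.

Next, $\mathcal L^\eps\bS\to\mathcal L\bS$ boundedly and locally uniformly on $\{k\ne0\}$, where $\mathcal L$ is built from the $\hat A^j$. All these functions vanish for $x$ outside a fixed compact set. Since $\Pi E_{11}\Pi=\frac12\Pi$, the diagonal blocks of $\mathcal L\bS$ are
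\[
\tfrac12(\mathcal GS-\Gamma S-S\Gamma)\qquad\text{and}\qquad\tfrac12\mathcal GS .
\]
By \eqref{blocks}, \eqref{nomass} and \eqref{off}, the limit of \eqref{master} is \eqref{boltz}.

\emph{Step 4: uniqueness.} Let $\mu$ be the difference of two solutions. Equation \eqref{boltz} extends to test functions that depend smoothly on time. With $S_s(x,k)=S\big(x+\frac{t-s}{2\pi}\nabla\omega(k),k\big)$ it gives
\[
\langle S,\mu(t)\rangle=\int_0^t\langle O_{col}S_s,\mu(s)\rangle\,ds .
\]
Thus $\|\mu(t)\|\le C\int_0^t\|\mu(s)\|\,ds$ in total variation, and $\mu=0$. The whole family therefore converges. Lemma \ref{calc}(a) transfers the convergence to $W^\eps$.
\end{proof}

Theorem \ref{kinetic} is the case $\A^\eps=\A$. If the coupling is pinned, Steps 2--4 apply to a fixed control with $\T^d$ in place of $\T^d_*$, and Step 1 is not needed. \qed

\subsection{Proof of Theorem \ref{oneD}}
Lemma \ref{alg} is the equivalence of (i) and (ii). Let $\square=[-1,1]^2$. Then $\K\ge0$ if and only if $v\ge0$ on $\square$, and this holds if and only if $V\ge0$ on $(0,\infty)^2$.

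The substitution in \eqref{V} identifies $F=\R(p,q)$ with $\R(X_1,X_2)$. Under it, $X_1=\xi/(1+p)^2$, $X_2=\eta/(1+q)^2$, and $V/v$ is a square. Let $\Sigma_F$ be the set of sums of squares in $F$, and put
\[
\M_F=\xi\Sigma_F+\eta\Sigma_F+\xi\eta\Sigma_F=X_1\Sigma_F+X_2\Sigma_F+X_1X_2\Sigma_F .
\]
We use the following parity fact. For primitive $w$, a Laurent monomial of even weight is either a square or $X_1^{w_2}X_2^{w_1}$ times a square.

\subsubsection{Necessity of \textup{(iii)}}
Assume (ii). Then $\K\ge0$. Moreover, for some polynomial $h\ne0$, $h^2V$ is a sum of terms $\zeta g^2$ with $\zeta\in\{X_1,X_2,X_1X_2\}$ and $g\in\R[X_1,X_2]$.

Let $w$ be primitive. The initial forms $\zeta g_w^2$ are nonnegative on $(0,\infty)^2$, so they cannot cancel. Hence $h_w^2V_w$ is the sum of those of least weight. If $o(w)$ is even, each $\zeta$ in this sum has even weight, and the parity fact gives \eqref{N}.

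So \eqref{N} holds for every primitive $w$ with $o(w)$ even. If a vertex lay in $(2\Z)^2$, we could choose $w$ so that $V_w$ is the corresponding term. Then $o(w)$ would be even and the left side of \eqref{N} would change sign. This proves (iii).

\subsubsection{A representation by rational functions}
We recall some facts on a diagonal quadratic form $\varphi$ with nonzero entries over a real field. The form is \emph{weakly isotropic} if an orthogonal sum of copies of $\varphi$ has a nontrivial zero. Given a valuation $\nu$ with value group $G$, sort the entries by the class of their value in $G/2G$. Within one class, divide the entries by a fixed one of them and by suitable squares, so that they become units. Their residues are the entries of the \emph{residue form} of that class.
\begin{itemize}
\item (Br\"ocker--Prestel \cite{Br}, \cite[Theorem 8.12]{Pr}.) Suppose that $\varphi$ is indefinite in every ordering and is not weakly isotropic. Then there is a nontrivial valuation with real residue field for which no residue form is weakly isotropic.
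\item (Witt \cite[Satz 22]{Wi}.) Over a function field in one variable over $\R$, a form of dimension at least three that is indefinite in every ordering is isotropic.
\item (Baer--Krull; see \cite[Chapter 10]{BCR}.) Every ordering of the residue field lifts to an ordering in which each unit has the sign of its residue. A lift can be \emph{twisted}: multiplying the sign of each $f$ by $\chi(\nu f)$, for a homomorphism $\chi:G\to\{\pm1\}$, gives another lift.
\end{itemize}

\begin{lemma}\label{field}
Condition \textup{(iii)} implies $v\in\M_F$.
\end{lemma}

\begin{proof}
Since $V\ge0$ on $(0,\infty)^2$, its coefficients at the vertices are positive. By the vertex condition and the parity fact, \eqref{N} then also holds when $V_w$ is a single term of even weight. So \eqref{N} holds for all primitive $w$ with $o(w)$ even. By the Artin--Lang theorem \cite[Chapter 4]{BCR},
\begin{equation}\label{star}
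\text{no ordering of $F$ makes $X_1$, $X_2$ and $-V$ all positive.}
\end{equation}

It suffices to show that $\varphi=\langle X_1,X_2,X_1X_2,-V\rangle$ is weakly isotropic. Indeed, consider a nontrivial relation $X_1s_1+X_2s_2+X_1X_2s_3=Vs_0$ with $s_i\in\Sigma_F$. Positivity on the quadrant forces $s_0\neq0$, and we may divide by $s_0$.

Suppose that $\varphi$ is not weakly isotropic. Its first three entries cannot all be negative, so by \eqref{star} it is indefinite in every ordering. Take a valuation $\nu$ as in the Br\"ocker--Prestel theorem. It is trivial on $\R$, and its residue field $\bar F$ is $\R$ or a real function field in one variable. By Witt's theorem, each residue form is definite in some ordering of $\bar F$. Thus, \emph{for each class in $G/2G$, there is a lifted ordering in which all entries of $\varphi$ in that class have the same sign.} We distinguish three cases.

\emph{Case 1: $\nu X_1$ and $\nu X_2$ are linearly independent over $\Z$.} Distinct monomials then have distinct values. So $V$ is one of its vertex terms times a unit with residue $1$. That term is a square times one of $X_1,X_2,X_1X_2$. This entry and $-V$ lie in the same class and have opposite signs in every lifted ordering, a contradiction.

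\emph{Case 2: $\nu X_1,\nu X_2\in2G$.} Take a lifted ordering in which the entries of the class $0$ have the same sign. They include $X_1,X_2,X_1X_2$, so they are positive. If $-V$ is not among them, make it positive by a twist. This contradicts \eqref{star}.

\emph{Case 3: all other valuations.} Now $\nu X_1=w_1\gamma$ and $\nu X_2=w_2\gamma$, where $w$ is primitive, $\gamma>0$ and $\gamma\notin2G$. Let $U=X_1^{w_2}X_2^{-w_1}$, and let $Z$ be a Laurent monomial of weight $1$. Then $U$ and $Z$ generate the group of Laurent monomials. Up to squares and order, $\varphi=\langle U,Z,UZ,-V\rangle$. By \eqref{star}, no ordering makes $U$, $Z$ and $-V$ all positive.

After a twist, there is a lifted ordering in which all entries in the class of $\gamma$ are positive. In it $Z>0$ and $U>0$. Hence $-V$ is not in the class of $\gamma$. It is not in any other nonzero class either, since a twist with $\chi(\gamma)=1$ would then make it positive. So $\nu V\in2G$.

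Consequently there is a second lifted ordering in which $U$ and $-V$ have the same sign and, after a twist, $Z>0$. In this ordering $U<0<V$. The residue $\bar U$ thus takes both signs, so $\bar U\notin\R$. As $\bar F$ is real, $\bar U$ is transcendental over $\R$. Write
\[
V=Z^{o(w)}\big(P(U)+ZP_1(U,Z)\big),\qquad P\in\R[U^{\pm1}],\quad P_1\in\R[U^{\pm1},Z],
\]
so that $V_w=Z^{o(w)}P(U)$. Since $P(\bar U)\ne0$, we have $\nu V=o(w)\gamma$, and $o(w)$ is even. By \eqref{N}, $UP(U)\ge0$ for real $U\ne0$. Hence $UP(U)$ is a sum of squares in $\R[U^{\pm1}]$. It follows that $UV>0$ in every lifted ordering, which contradicts $U<0<V$.
\end{proof}

\subsubsection{Removing the denominators}

\begin{lemma}\label{descent}
If $v_1\in\R[p,q]\cap\M_F$, then $D^2v_1\in\M$ for some $D\in\R[p]$ without zeros in $[-1,1]$.
\end{lemma}

\begin{proof}
Let $V_1$ be the polynomial \eqref{V} of $v_1$. Then $V_1=\mathfrak q(z)$, where $z$ is a vector over $F$ and $\mathfrak q$ is a diagonal form with entries among $X_1,X_2,X_1X_2$. This form has no nontrivial zero. We also write $\mathfrak q$ for its bilinear form. We work over the polynomial ring $\R(X_1)[X_2]$, and degrees refer to $X_2$.

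Choose $z$ with a common denominator $h$ of least degree, and suppose that $\deg h>0$. Write $z=y+r$, where $y$ is polynomial and the entries of $r\ne0$ have negative degree. The entries of $\mathfrak q$ have degree at most one, so $\mathfrak q(r)\ne0$ has negative degree. Hence
\[
h'=h\,\mathfrak q(r)=h\big(V_1-2\mathfrak q(z,y)+\mathfrak q(y)\big)
\]
is a nonzero polynomial of smaller degree than $h$. The reflected vector
\[
z'=z-\frac{2\mathfrak q(z,r)}{\mathfrak q(r)}\,r=y+\frac{\mathfrak q(y)-V_1}{h'}\,hr
\]
satisfies $\mathfrak q(z')=V_1$ and has denominator $h'$, a contradiction. So $z$ has entries in $\R(X_1)[X_2]$. Returning to $p,q$, we get $D(p)^2(1+q)^{2l}v_1\in\M$ for some $D\ne0$ and $l\ge0$.

Now let $\ell$ be $p-c$ or $q-c$ with $|c|\le1$, and suppose that $\ell^2f\in\M$ for a polynomial $f$. Each term $\zeta g^2$ of a representation, with $\zeta\in\{\xi,\eta,\xi\eta\}$, satisfies $0\le\zeta g^2\le C\ell^2$ on $\square$. Since $\ell^2$ does not divide $\zeta$, it follows that $\ell$ divides $g$. Thus $f\in\M$. In this way we cancel the powers of $1+q$ and the zeros of $D$ in $[-1,1]$.
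\end{proof}

Marshall's theorem \cite{Ma}, after an affine change of variable, states that a polynomial that is nonnegative on the strip $\mathcal S_1=\R\times[-1,1]$ belongs to $\Sigma+\eta\Sigma$. Likewise, a polynomial that is nonnegative on $\mathcal S_2=[-1,1]\times\R$ belongs to $\Sigma+\xi\Sigma$.

We also use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}. If $f,\rho$ are continuous semialgebraic functions on a compact semialgebraic set and $\rho$ vanishes wherever $f$ does, then $|f|\ge c|\rho|^L$ for some $c>0$ and some integer $L\geq1$.

\begin{lemma}\label{poly}
If $v\ne0$ is as in \eqref{Kv} and $v\in\M_F$, then $v\in\M$.
\end{lemma}

\begin{proof}
Write $v=h^2v_1$ with $v_1$ square-free. It suffices to show that $v_1\in\M$. By Lemma \ref{descent},
\begin{equation}\label{Drep}
D^2v_1=\xi s_1+\eta s_2+\xi\eta s_3,\qquad s_i\in\Sigma .
\end{equation}
By the symmetries of $v$, the four factors $1\pm p$, $1\pm q$ have the same multiplicity in $v$. Hence $v_1=(\xi\eta)^{1-\kappa}u$, where $\kappa\in\{0,1\}$ and none of these factors divides $u$.

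The polynomial $u$ is nonnegative on $\square$ and has finitely many zeros on the four lines $\xi\eta=0$. Its zeros in the interior of $\square$ are singular points of the square-free polynomial $u$, so they too are finite in number. Let $\mathcal Z$ be the finite set of zeros of $u$ in $\square$, and put
\[
\rho=\prod_{(p_0,q_0)\in\mathcal Z}\big((p-p_0)^2+(q-q_0)^2\big).
\]
Let $\square'=[-1-\delta,1+\delta]^2$. Take $\delta>0$ so small that $D$ has no zero on $\square'$ and $u$ has no zero on $\{\xi\eta=0\}\cap(\square'\setminus\square)$.

We will find polynomials $f,g$ such that
\begin{equation}\label{goal}
u=\xi^\kappa f+\eta^\kappa g,\qquad f\ge0\text{ on }\mathcal S_1,\qquad g\ge0\text{ on }\mathcal S_2 .
\end{equation}
Then $v_1=\xi\eta^{1-\kappa}f+\eta\xi^{1-\kappa}g$ lies in $\M$ by Marshall's theorem.

We start from a solution of \eqref{goal} in $\R[p,q][1/D]$, with the inequalities holding where $D\neq0$. If $\kappa=1$, take $f=(s_1+\eta s_3)/D^2$ and $g=s_2/D^2$. If $\kappa=0$, restricting \eqref{Drep} to the four lines gives $s_1=\eta^2s_1'$ and $s_2=\xi^2s_2'$ with $s_1',s_2'\in\Sigma$. In that case take $f=(s_3+\eta s_1')/D^2$ and $g=\xi s_2'/D^2$.

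\emph{Step 1: isolating the zeros.} Choose $c>0$ so that $\tau=1-c(\xi^\kappa+\eta^\kappa)u\ge0$ on $\square'$. By the \L ojasiewicz inequality, $cu^2\ge2c'\rho^{L_0}$ on $\square$ for some $c'>0$ and $L_0$. Put
\begin{align*}
f_1&=\tau f+cu^2+c'\eta^\kappa(\eta-\xi)\rho^{L_0},\\
g_1&=\tau g+cu^2+c'\xi^\kappa(\xi-\eta)\rho^{L_0}.
\end{align*}
Then $\xi^\kappa f_1+\eta^\kappa g_1=u$, and $f_1\ge c'\rho^{L_0}$ on $\square$. On $(\mathcal S_1\cap\square')\setminus\square$ we have $\xi<0\le\eta$, so all three terms of $f_1$ are nonnegative. There the last term is positive if $\eta>0$, and the middle term is positive if $\eta=0$. Thus $f_1>0$ on $(\mathcal S_1\cap\square')\setminus\mathcal Z$. The same argument applies to $g_1$. By the \L ojasiewicz inequality, there are $c_1>0$ and $L$ such that
\[
f_1\ge2c_1\rho^L\ \text{ on }\mathcal S_1\cap\square',\qquad g_1\ge2c_1\rho^L\ \text{ on }\mathcal S_2\cap\square' .
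\]

\emph{Step 2: passing to polynomials.} There are polynomials $f_0,g_0$ with $u=\xi^\kappa f_0+\eta^\kappa g_0$. This is trivial for $\kappa=0$. For $\kappa=1$, \eqref{Drep} shows that $u$ vanishes at the four corners, whose ideal is $(\xi,\eta)$. Since $\xi$ and $\eta$ are coprime,
\[
f_1=f_0+\eta^\kappa r,\qquad g_1=g_0-\xi^\kappa r,\qquad r=r_0/D^l,
\]
for some $r_0\in\R[p,q]$ and $l\ge0$.

The polynomial $\psi(p)=\prod_{\mathcal Z}(p-p_0)^{2L}$ is coprime to $D$ and satisfies $0\le\psi\le\rho^L$. By B\'ezout's identity, $D^{-l}=P_1+\psi P_2D^{-l}$ with $P_1,P_2\in\R[p]$. Approximate $P_2D^{-l}$ uniformly on $[-1-\delta,1+\delta]$ by a polynomial $P_3$, so closely that $\tilde r=r_0(P_1+\psi P_3)$ satisfies $|r-\tilde r|\le c_1\rho^L$ on $\square'$. The polynomials $f_2=f_0+\eta^\kappa\tilde r$ and $g_2=g_0-\xi^\kappa\tilde r$ satisfy $\xi^\kappa f_2+\eta^\kappa g_2=u$ and
\[
f_2\ge c_1\rho^L\ \text{ on }\mathcal S_1\cap\square',\qquad g_2\ge c_1\rho^L\ \text{ on }\mathcal S_2\cap\square' .
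\]

\emph{Step 3: the unbounded parts of the strips.} For some $C>0$,
\begin{equation}\label{lower}
f_2\ge-C\eta^\kappa|p|^C\quad\text{on }\mathcal S_1\setminus\square' .
\end{equation}
This is clear for $\kappa=0$. For $\kappa=1$, \eqref{Drep} gives $D^2f_2=s_1$ on the lines $q=\pm1$, so $f_2\ge0$ on these lines. Then \eqref{lower} follows from the mean value theorem in $q$ and from $1-|q|\le\eta$. In the same way, $g_2\ge-C\xi^\kappa|q|^C$ on $\mathcal S_2\setminus\square'$.

For a large integer $j$, put
\[
r_j=\rho^L\,\frac{p^{2j}-q^{2j}}{(1+\delta/2)^{2j}},\qquad f_3=f_2+\eta^\kappa r_j,\qquad g_3=g_2-\xi^\kappa r_j .
\]
On $\square$ we have $|r_j|\le c_1\rho^L$ for large $j$, and on $\mathcal S_1\setminus\square$ we have $r_j\ge0$. So $f_3\ge0$ on $\mathcal S_1\cap\square'$. On $\mathcal S_1\setminus\square'$ we have $|p|>1+\delta$ and $|q|\le1$, and $\rho$ is bounded below by a positive constant. Hence $r_j\ge C|p|^C$ on this whole set for large $j$, and $f_3\ge0$ there by \eqref{lower}. Exchanging $p$ and $q$ gives $g_3\ge0$ on $\mathcal S_2$. Thus $f_3,g_3$ solve \eqref{goal}.
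\end{proof}

Lemmas \ref{field} and \ref{poly} show that (iii) implies (ii). This completes the proof of Theorem \ref{oneD}. \qed

\subsection{Proof of Corollary \ref{cor}}
The formula for $\K(k,k)$ says that $v(p,1)=(1-p^2)\varrho(p)$. If $\K$ is achievable, Lemma \ref{alg} gives this formula with $\varrho=s_1(\cdot,1)\ge0$.

For the converse take $n\ge2$ in \eqref{V}. The polynomial
\[
V(X_1,0)=4X_1(1+X_1)^{2n-2}\varrho\Big(\frac{1-X_1}{1+X_1}\Big)
\]
has lowest term $4\varrho(1)X_1$ and highest term $4\varrho(-1)X_1^{2n-1}$. The symmetries of $v$ give
\[
V(X_1,X_2)=V(X_2,X_1)=(X_1X_2)^{2n}V(1/X_1,1/X_2).
\]
So the Newton polygon is the square $[0,2n]^2$ with a triangle of legs $1$ cut off at each corner. Each vertex has an odd coordinate, and $o(w)$ is odd for the four slanted edges. For $w=(0,1)$, condition \eqref{N} reads $X_1V(X_1,0)\ge0$, which holds because $\varrho\ge0$ on $\R$. The other three edges follow by symmetry, and Theorem \ref{oneD} applies. \qed

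\subsection{Proof of Theorem \ref{dual}}
By \eqref{sym}, the symbols with dual indices $(a,b)$ are
\[
f(k,k')E_{ab}-\overline{f(k',k)}\,E_{ba},
\]
where $f$ is any trigonometric polynomial with real Fourier coefficients that vanishes at $k=0$ and at $k'=0$. The achievable kernels are the finite sums $\frac12\sum_j(|f_j(k,k')|^2+|f_j(k,-k')|^2)$. The Taylor polynomial of degree two of each $f_j$ is a real bilinear form. This proves the necessity in (i).

For the sufficiency, put
\[
z(k)=(e^{2\pi ik_r}-1)_{1\le r\le d},\qquad g=z(k)\otimes z(k').
\]
Let $\mathfrak m$ be the ideal of complex trigonometric polynomials on $\T^d$ that vanish at $0$. It is generated by the $z_r$, and also by the $\bar z_r$. Its power $\mathfrak m^l$ consists of the polynomials vanishing to order $l$. By \eqref{nondeg}, $\K\in\mathfrak m^2\otimes\mathfrak m^2$. Hence $\K=g^*G_0g$ for a matrix trigonometric polynomial $G_0$. We replace this matrix, and those below, by their Hermitian parts.

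We claim that for each $P\in\T^d\times\T^d$ there are a real trigonometric polynomial $s$ and a matrix trigonometric polynomial $G'$ such that
\begin{equation}\label{local}
s\K=g^*G'g,\qquad s(P)>0,\qquad G'(P)>0 .
\end{equation}
\begin{itemize}
\item If $g(P)\ne0$, take $s=|g|^2$ and $G'=\K I$.
\item Let $P=(0,k_0')$ with $k_0'\ne0$. By \eqref{nondeg} there is a constant matrix $H_0>0$ with $\K(\cdot,k_0')-z^*H_0z\in\mathfrak m^3$. It follows that $\K=z(k)^*(H_0+H_1)z(k)$ with $H_1(P)=0$. Take $s=|z(k')|^2$ and $G'=(H_0+H_1)\otimes I$. The points $(k_0,0)$ are treated in the same way.
\item Let $P=(0,0)$. By hypothesis, $Q=(2\pi)^4(k\otimes k')^\top H_0(k\otimes k')$ for a real matrix $H_0>0$. Then $\K-g^*H_0g$ lies in $\mathfrak m^3\otimes\mathfrak m^2+\mathfrak m^2\otimes\mathfrak m^3$. So it equals $g^*H_1g$ with $H_1(P)=0$. Take $s=1$ and $G'=H_0+H_1$.
\end{itemize}
Normalize $s(P)=1$ in \eqref{local}, and put $G_P=G'+(1-s)G_0$. Then $\K=g^*G_Pg$ everywhere, and $G_P>0$ near $P$.

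Choose a finite continuous partition of unity $(\chi_l)$ subordinate to these neighbourhoods. Then $\sum_l\chi_lG_{P_l}>0$ on the whole torus. Approximate the $\chi_l$ uniformly by real trigonometric polynomials whose sum is exactly $1$. This gives a matrix trigonometric polynomial $G>0$ with $\K=g^*Gg$.

By Dritschel's theorem \cite{Dr} (see also \cite[Theorem 5.1]{DR}), a matrix trigonometric polynomial that is positive definite on a torus is a finite sum $\sum C_l^*C_l$, where the $C_l$ are matrix trigonometric polynomials. Hence $\K=\sum_j|f_j|^2$ with $f_j\in\mathfrak m\otimes\mathfrak m$. Write $f_j=f_j'+if_j''$, where $f_j'$ and $f_j''$ have real Fourier coefficients. Both lie in $\mathfrak m\otimes\mathfrak m$. Averaging over $(k,k')\to(-k,-k')$ gives $\K=\sum_j(|f_j'|^2+|f_j''|^2)$. Averaging over $k'\to-k'$ then shows that $\K$ is achievable. This proves (i).

By \eqref{nondeg}, the form $Q-c|k|^2|k'|^2$ is nonnegative. For $d\le2$, every nonnegative biquadratic form is a sum of squares of bilinear forms, by Calder\'on \cite{Cal}. This proves (ii).

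For $d\ge3$, Choi \cite{Ch} found a nonnegative biquadratic form that is not a sum of squares. The cone of sums of squares is closed. Adding a small multiple of $|k|^2|k'|^2$ therefore gives a positive definite biquadratic form $Q_0$ that is not a sum of squares. With sines taken componentwise, let
\[
\K=Q_0(\sin2\pi k,\sin2\pi k')+|g|^2\big(|z(k)|^2+|z(k')|^2\big).
\]
This kernel is even in each variable, satisfies \eqref{nondeg}, and has $Q=(2\pi)^4Q_0$. By (i) it is not achievable. \qed

\subsection{Proof of Theorem \ref{all}}
For each index $a$, and for each pair $a<b$, put
\[
\hat A^{aa}=\operatorname{sgn}(|k|-|k'|)\sqrt{\K^{a,a}}\,E_{aa},\qquad
\hat A^{ab}=\sqrt{\K^{a,b}}\,E_{ab}-\sqrt{\K^{b,a}}\,E_{ba}.
\]
These $m(m+1)/2$ functions are bounded. By \eqref{nec}, they satisfy the first two identities in \eqref{sym}, and \eqref{ker} returns the prescribed kernels. For each $k$, the set $\{k':|k'|=|k|\}$ has measure zero. So by dominated convergence, $(t,x,k)\mapsto\hat A^{ab}(t,x,k,\cdot)\in L^2(\T^d)$ is continuous for all $a\le b$.

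Let $F_l$ be the Fej\'er kernel on $\T^d$ of degree $l$ in each coordinate, and put $\chi_l=1-F_l/F_l(0)$. Then $0\le\chi_l\le1$, $\chi_l(0)=0$, and $\chi_l\to1$ locally uniformly on $\T^d_*$. Let $\psi_l\ge0$ be a smooth mollifier on $\R^d$ supported in $|x|\le1/l$. Define
\[
\hat A^{ab}_l=\chi_l(k)\chi_l(k')\,\big((\psi_l\otimes F_l\otimes F_l)*\hat A^{ab}\big),
\]
where the convolution is in $(x,k,k')$.

The functions $F_l$ and $\chi_l$ are real and even, so the $\hat A^{ab}_l$ satisfy all three identities in \eqref{sym}. They are the symbols of a modulated control $\A_l$ of range $2l$, and they are bounded uniformly in $l$. The operators $f\mapsto\chi_l\,(F_l*f)$ are contractions of $L^2(\T^d)$ that converge strongly to the identity, hence uniformly on compact sets. Together with the continuity above, this gives $\hat A^{ab}_l\to\hat A^{ab}$ in $L^2(dk')$, locally uniformly on $[0,T]\times\R^d\times\T^d_*$.

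Let $l(\eps)$ be the largest $l$ with $2l\le N(\eps)$ and $C(\A_l)\le\eps^{-1/4}$. It exists for small $\eps$, tends to infinity, and does not depend on the initial state. Apply Proposition \ref{vary} to $\A^\eps=\A_{l(\eps)}$. \qed

\appendix
\section{Examples}

Let $d=m=1$. The kernel $\K_0$ of \eqref{K0} has $v=\xi+\eta$ and $\varrho=1$.

\emph{An achievable perturbation.} Let $\K=\K_0\cdot(1+\theta\cos2\pi k\cos2\pi k')$ with $|\theta|<1$. Then
\[
v=(\xi+\eta)(1-\theta+\theta p^2+\theta q^2),\qquad\varrho=1+\theta p^2 .
\]
By Corollary \ref{cor}, $\K$ is achievable if and only if $\theta\ge0$. A control with three members is given by \eqref{fact} with
\[
h_1=\sqrt{(1-\theta)/32},\qquad h_2=\sqrt{\theta/128}\,(1+zz'),\qquad h_3=\sqrt{\theta/128}\,(z+z').
\]

\emph{An obstruction from an edge.} Let $\K=\K_0\cdot(1+\theta\cos2\pi k+\theta\cos2\pi k')$. This kernel is comparable to $\K_0$ for $|\theta|<1/2$. Here $\varrho=1+2\theta p$, which changes sign on $\R$ if $\theta\ne0$. So no fixed control of finite range achieves $\K$ for $\theta\neq0$, whereas Theorem \ref{all} reaches it with a growing range for $|\theta|\le1/2$.

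\emph{An obstruction from a vertex.} Let $v=\xi^2\eta^2+\xi^5+\eta^5$. It is positive on $\square$ away from the corners, and $\varrho=(1-p^2)^4\ge0$ on $\R$. For $w=(1,1)$ we find $V_w=256X_1^2X_2^2$, so $(2,2)$ is a vertex of the Newton polygon. By Theorem \ref{oneD} this target is not achievable. The hypothesis $\varrho(\pm1)\ne0$ in Corollary \ref{cor} therefore cannot be dropped.

\end{document}
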